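\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,hyperref}
\usepackage[skip=8pt]{parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\ball}{\mathrm{B}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QEDA}{\hfill$\square$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\slk}{sl}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
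\newtheorem{proposition}[theorem]{Proposition}

\title{Constrained and Composite Sampling in $\tO(d^{7/4})$ Oracle Calls\\ via Gaussian Probes and Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We improve the oracle complexity of constrained and composite log-concave sampling. First, let the target be proportional to $\exp(-f)$ on a convex body $K\subset\R^d$, with $f$ convex and Lipschitz. We sample it to accuracy $\varepsilon$ in total variation and Kullback-Leibler divergence with $\tO(d^{7/4})$ calls to a separation oracle for $K$ and a first-order oracle for $f$. No warm start is used, $K$ may be in any position, and the aspect ratio, the Lipschitz constant and $1/\varepsilon$ enter only through logarithms. With membership and evaluation oracles the cost is $\tO(d^{11/4})$. Since isotropic rounding needs $\widetilde\Omega(d^3)$ membership queries, sampling is polynomially easier than rounding.

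Second, we obtain the same $\tO(d^{7/4})$ bound for targets proportional to $\exp(-f-h)$, given a subgradient or a proximal oracle for each term.

Both results come from a billiard sampler run under a preconditioner that is learned in two stages. Gaussian probes leave only about $d^{3/4}$ long directions. These are then recovered from only polylogarithmically many samples, by projecting noisy copies of each sample onto the difference body.

{\bf Key words.} Log-concave sampling, separation oracles, cold start, preconditioning, billiards, $K$-convexity.
\end{abstract}

\section{Introduction}

This paper concerns the number of oracle calls needed for the constrained and composite sampling problems of Dang and Liang~\cite{DL}.

\textbf{Problem formulation.} The two targets are
\begin{equation}\label{eq:targets}
\nu(x)\propto e^{-f(x)}\mathbf 1_K(x),\qquad\qquad \tilde\nu(x)\propto e^{-f(x)-h(x)},
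\end{equation}
where $f$ and $h$ are convex and Lipschitz, and $K$ is a convex body with $R_{\rm in}\ball_d\subseteq K\subseteq R_{\rm out}\ball_d$. Dang and Liang run the proximal sampler on an epigraph. From a constant-warm start, and with $L$ the Lipschitz constant of $f$, their method samples $\nu$ with
\begin{equation}\label{eq:DL}
\tO\left(d\left[\frac{(LR_{\rm out}+d)^2}{R_{\rm in}^2}\|\Cov(\nu)\|_{\rm op}+d\right]\right)
\end{equation}
separation and subgradient calls. This bound is at least $d^2$ and is polynomial in the geometry of the input. Cutting-plane methods, by contrast, minimize $f$ over $K$ with no initial guess and with logarithmic dependence on the geometry. We seek a sampler with these two properties.

\textbf{Preconditioning revisited.} The usual way to remove the geometry is to estimate the covariance of the target. This takes about $d$ samples, and we cannot afford that many. We let cheaper operations do most of the work. A lifting first reduces both problems to uniform sampling on a body $K\subset\R^n$ with $n=2d$. We then proceed in three stages, each of cost $\tO(n^{7/4})$.
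\begin{enumerate}
\item We test Gaussian points for feasibility and make a rank-one correction after each failure. In the resulting coordinates $K$ contains a ball of radius $1/2$, and at noise level $\tau=n^{3/8}$ the body $K-K$ has only $\tO(n^{3/4})$ degrees of freedom.
\item We take a sample $y$ from a rough approximation of the target and project $\tO(n^{3/4})$ Gaussian perturbations of $y$ onto $2(K-K)$. Each projection is a convex program and costs $\tO(n)$ calls. The projections fluctuate in the directions where the target is spread out. Shrinking these directions repeatedly brings the second moment of the target down to $\tO(n^{3/2})$.
\item A billiard then mixes from a cold start in time $\tO(n^{3/4})$, with $\tO(n)$ collisions per unit of time. The same billiard supplies the samples for the second stage.
\end{enumerate}

\textbf{Contributions.} Our results are the following.

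\emph{Constrained sampling.} Theorem~\ref{thm:main} replaces \eqref{eq:DL} by $\tO(d^{7/4})$ and drops the warm start. It also gives $\tO(d^{11/4})$ with membership and evaluation oracles alone. Both bounds hold on every run.

\emph{Composite sampling.} Theorem~\ref{thm:comp} replaces the bound $\tO(d[(1+L_f^2+L_h^2)\|\Cov(\tilde\nu)\|_{\rm op}+d])$ of \cite{DL} by $\tO(d^{7/4})$. In place of the warm start it uses a bound on the first moment, which enters logarithmically.

Our guarantees are in total variation and Kullback-Leibler (KL) divergence. The R\'enyi divergences of order above one, which \cite{DL} obtains from a warm start, are not covered.

\textbf{Comparison to existing works.} We discuss the two problems and then the origin of our tools.

\underline{Constrained sampling:} the bounds in \cite{DL,KV25,KV26a} depend polynomially on the covariance. Kook and Vempala~\cite{KV26b} need $\tO(d^{5/2})$ evaluations from a cold start when the target is nearly isotropic. For a target in arbitrary position, the closest work is that of Liu, Peng, Stepin and Tang~\cite{LPST}. Building on \cite{JLLV}, they reach near-isotropic position with $\tO(d^3)$ membership queries, and they prove that this task needs $\widetilde\Omega(d^3)$ queries. Our $\tO(d^{11/4})$ bound is therefore out of reach for any method that rounds first. Even if a separation oracle saves a full factor $d$ in their algorithm, its cost is $d^2$.

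\underline{Composite sampling:} the methods of \cite{DL,CCDR,LC} have cost polynomial in a Lipschitz or smoothness constant and in a spread parameter of the target. Such bounds can be smaller than ours on well-conditioned inputs. Ours needs no conditioning assumption.

\underline{Techniques:} Lemma~\ref{lem:flight} is the free-flight case of the Wasserstein acceleration inequality of Lu~\cite{Lu}, which was applied to Hamiltonian Monte Carlo in \cite{MW,MSWW}. Oracle implementations of billiards appear in \cite{LPST}, and our collision rule is a discrete relative of those in \cite{BVD,MDS}. The first stage is modeled on the $\ell$-position~\cite{Pisier}, with a center chosen by exponential weights and centroid cuts~\cite{BV}. Lemma~\ref{lem:hadamard} compares $K-K$ with $K$ in the spirit of Rudelson~\cite{Rud}. Rescaling by empirical covariances while keeping an inner ball is due to \cite{JLLV}. Our lifting is a slice sampler, and Wasserstein contraction of slice samplers is studied in \cite{NRS}. To our knowledge, the analysis of the probes (Proposition~\ref{prop:probe}) and the use of projections in place of samples (Lemma~\ref{lem:key}) are new.

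\textbf{Organization.} Section~\ref{sec:not} fixes notation and lists the results we quote. Section~\ref{sec:bil} analyzes the billiard. Sections~\ref{sec:con} and~\ref{sec:comp} treat the two sampling problems, and Section~\ref{sec:end} concludes. Appendix~\ref{app} contains the oracle reductions.

\section{Notation and Definitions}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm, $\ball_n$ for its unit ball, and $\|a\|_A=\ip{a}{Aa}^{1/2}$. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, its Frobenius norm is $\|\cdot\|_F$, and it is a \emph{contraction} if $s_1\le1$. The letter $g$ denotes a standard Gaussian vector and $\gamma$ its law or density. Differential entropy is $H$, and $C$ is a universal constant that may change from line to line.

\textbf{Convex bodies.} Let $K\subset\R^n$ contain $0$ in its interior. Its gauge is $\|\cdot\|_K$ and its polar is $K^\circ$. The \emph{slack} $\slk(a,u)=\max_{x\in K}\ip{a}{x-u}$ is affine in $u$ and nonnegative on $K$. We have
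\begin{equation}\label{eq:slack}
|\ip{a}{u-u'}|\le\slk(a,u)+\slk(a,u')\qquad(u,u'\in K).
\end{equation}
Also, $c+\Theta\ball_n\subseteq K$ if and only if $\|\Theta^\top a\|\le\slk(a,c)$ for all $a$.

\textbf{Gaussian moments and inscribed matrices.} A \emph{Gaussian moment} of $S\subset\R^n$ is a matrix $\E[x(g)g^\top]$ with $x:\R^n\to S$ measurable. A matrix $\Theta$ is \emph{inscribed} in $K$ if $\Pr(c+\Theta g\in K)\ge0.9$ for some $c$. A closed convex set of Gaussian measure at least $0.9$ contains $\ball_n$, so in this case $c+\Theta\ball_n\subseteq K$.

\textbf{Oracles.} The oracles are those of \cite{DL}, and their answers are fixed measurable functions of the query. We count oracle calls only and allow exact real computation between calls. A \emph{gauge query} at $x$ with precision $\epsilon$ returns $a\in K^\circ$ with $\ip ax\ge(1-\epsilon)\|x\|_K$. It costs $\tO(1)$ separation calls or $\tO(n)$ membership calls (Lemma~\ref{lem:oracle}).

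\textbf{Logarithmic factors.} For a body with $R^{-1}\ball_n\subseteq K\subseteq R\ball_n$ and accuracy $\varepsilon\le1/2$, put $\ell=\lceil C_0\log(nR/\varepsilon)\rceil$, where $C_0$ is a large universal constant. The notation $\tO$ hides powers of $\ell$. An event holds \emph{w.h.p.} if it fails with probability at most $e^{-\ell}\,\mathrm{poly}(n,\ell)$. Every routine is stopped if it exceeds its stated number of queries.

\textbf{Log-concave measures.} A real log-concave $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>t)\le e^{1-t}$~\cite{LV}. For a log-concave vector $Y$, Borell's lemma gives $\Pr(\|Y\|>Ct\,\E\|Y\|)\le e^{-t}$ for $t\ge1$. If $Y$ is isotropic in $\R^k$, Paouris' inequality~\cite{Pao} gives $\Pr(\|Y\|>Ct)\le e^{-t}$ for $t\ge\sqrt k$.

\textbf{Optimal transport.} We use Brenier's theorem, McCann's Jacobian equation, and the displacement convexity of $\KL(\cdot\|\mu)$ for log-concave $\mu$~\cite{Vil}. Talagrand's inequality $\cW_2^2(\cdot,\mu)\le\alpha\,\KL(\cdot\|\mu)$ holds with $\alpha=2\sigma^2$ if $\mu$ is $\sigma^{-2}$-strongly log-concave, and with $\alpha=C$ if $\mu$ is uniform on $\sqrt n\,\ball_n$~\cite{BL,Vil}. It passes to products and to Lipschitz images.

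We also rely on two deeper results.

\begin{theorem}[Pisier~\cite{Pisier}]\label{thm:pisier}
If $S\subset\R^n$ is an origin-symmetric convex body and $T$ is a Gaussian moment of $S$, then $\E\|Tg\|_S\le C\log(n+1)$.
\end{theorem}

\begin{theorem}[Fathi~\cite{Fathi}, E.~Milman~\cite{Mil}]\label{thm:stein}
Let $X$ be isotropic and log-concave. There is a positive semidefinite matrix $\sS=\sS(X)$ with $\E\sS=I$ and $\E\sS^2\preceq161I$ such that $\E\ip{X}{\psi(X)}=\E\tr(\sS\nabla\psi(X))$ for all smooth compactly supported vector fields $\psi$.
\end{theorem}

\section{Variational Analysis of a Discrete Billiard}\label{sec:bil}

This section builds the sampler that is called in Section~\ref{sec:con}. Its target is the uniform measure damped by a nearly Gaussian factor. The proof of the following theorem occupies Subsection~\ref{sec:bilproof}.

\begin{theorem}\label{thm:bil}
Let $R^{-1}\ball_n\subseteq K\subseteq R\ball_n$ and $R^{-1}\le\rho\le1\le\sigma\le R$. Suppose that $K$ contains a ball of radius $\rho$, whose center need not be known, and that $\diam K\le\sigma\sqrt n/2$. Given $c\in K$, define
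\begin{equation}\label{eq:mu}
\mu_c\propto e^{-q_c}\mathbf 1_K,\qquad q_c(x)=-\frac n2\log\Big(1-\frac{\|x-c\|^2}{n\sigma^2}\Big).
\end{equation}
Then $\tO(n\sigma/\rho)$ gauge queries suffice to sample $\mu_c$ within total variation distance $\varepsilon$.
\end{theorem}

Note that $0\le q_c(x)\le\|x-c\|^2/\sigma^2$ and $\nabla^2q_c\succeq\sigma^{-2}I$ on $K$.

\subsection{Entropy along a free flight}

Let $\mathsf u$ be the uniform law on a convex body $\cK\subset\R^m$. For a position $X$ and a velocity $V$, set
\[
k(X)=\log\vol\cK-H(X),\qquad \mathcal E(X,V)=\log\vol\cK-H(X,V)+\tfrac12\E\|V\|^2+\tfrac m2\log2\pi .
\]
If $X\in\cK$ almost surely, then $k(X)=\KL(X\|\mathsf u)$. The quantity $\mathcal E(X+tV,V)$ does not depend on $t$.

\begin{lemma}\label{lem:flight}
Let $(X,V)$ have a bounded density and finite second moments. Put $X_t=X+tV$ and $\phi(t)=\frac12\cW_2^2(X_t,\mathsf u)$. Then $\phi''(t)\le2\mathcal E(X,V)-3k(X_t)$ in the sense of distributions.
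\end{lemma}

\begin{proof}
\underline{Step 1:} We may assume that $X=X^0+\epsilon g$, with $(X^0,V)$ bounded and independent of $g$. Indeed, conditioning $(X,V)$ on a growing ball changes $\mathcal E$ by $o(1)$, and adding $\epsilon g$ does not increase it. Along these approximations $\phi$ converges locally uniformly, while $k(X_t)$ is lower semicontinuous and locally uniformly bounded below. Fatou's lemma passes the inequality to the limit.

\underline{Step 2:} Let $\chi(t)=\max\E\ip{X_t}{Y}$, the maximum being over couplings with $Y\sim\mathsf u$. Then $\chi$ is convex and $\phi''=\E\|V\|^2-\chi''$. It suffices to bound the second difference quotient of $\chi$ from below at each time. Our assumption is invariant under time shifts, so we take this time to be $0$.

Let $\psi_t$ be the Brenier potential from $X_t$ to $\mathsf u$, with $\psi_t(0)=0$. These potentials are unique and uniformly Lipschitz, so $\psi_t\to\psi_0$ locally uniformly. Put $Y=\nabla\psi_0(X)$, $\bar v=\E[V|X]$ and $A(X)=\Cov(V|X)$. Since $\chi(t)=\E\psi_t(X_t)+\E\psi_t^*(Y)$, Fenchel's inequality gives
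\[
\chi(t)-\chi(0)-t\,\E\ip{\bar v}{Y}\ \ge\ \E\big[\psi_t(X+tV)-\psi_t(X+t\bar v)\big].
\]
The integrand has nonnegative conditional mean given $X$. We may therefore insert a cutoff $\theta(X)$ with $\theta\in C_c^\infty$ and $0\le\theta\le1$. Let $p$ be the density of $X$; the functions $p,\bar v,A$ are smooth. By Taylor's formula, the $\theta(X)$-weighted densities of $X+tV$ and $X+t\bar v$ differ by $\frac{t^2}2\sum_{i,j}\partial_{ij}(\theta pA_{ij})+o(t^2)$, uniformly and with a common compact support. The distributional Hessian of $\psi_0$ dominates its pointwise Hessian. Adding the bounds for $\pm t$ and letting $\theta\uparrow1$, we get
\[
\liminf_{t\to0}\frac{\chi(t)+\chi(-t)-2\chi(0)}{t^2}\ge\E\tr(A\nabla^2\psi_0)\ge m+\E\log\det A+\E\log\det\nabla^2\psi_0 .
\]
The Jacobian equation gives $\E\log\det\nabla^2\psi_0=k(X)$. Gaussians maximize entropy, so $\E\log\det A\ge2H(V|X)-m\log(2\pi e)$. Substituting into $\phi''=\E\|V\|^2-\chi''$ proves the lemma.
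\end{proof}

\subsection{Proof of Theorem~\ref{thm:bil}}\label{sec:bilproof}

Put $m=2n$ and $\cK=\{(x,z)\in K\times\R^n:\|x-c\|^2+\|z\|^2\le n\sigma^2\}$. The $x$-marginal of $\mathsf u$ is $\mu_c$. The body $\cK$ contains $R^{-1}\ball_m$ and a ball $c_0+\rho\ball_m$, and a gauge query for $\cK$ needs one for $K$. If $x\sim\mu_c$ and $\xi$ is independent and uniform on $\sigma\sqrt n\,\ball_n$, then the $2$-Lipschitz image $(x,e^{-q_c(x)/n}\xi)$ has law $\mathsf u$. Hence
\begin{equation}\label{eq:T2}
\cW_2^2(\cdot,\mathsf u)\le C\sigma^2\,\KL(\cdot\|\mathsf u).
\end{equation}
From now on $x$ denotes a point of $\R^m$. Set
\[
D=m\ell,\quad s=\frac{e^{-\ell}}m,\quad \Lambda=\frac{16D}s,\quad G=\Lambda R,\quad T=\ell\sigma,\quad N=\lceil10T^2G^2e^\ell\rceil,\quad\delta=\frac TN,\quad\zeta=\delta^2G^2 .
\]
Then $N\zeta\le e^{-\ell}/10$ and $\log N\le C\ell$. The convex function $U(x)=\Lambda[\|x\|_\cK-1]_+$ is $G$-Lipschitz, and $\int e^{-U/4}\le2\vol\cK$.

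Make a gauge query at $x$ with additive error at most $\zeta/\Lambda$, and call the answer $a$. Put $b=\Lambda a$ if $\ip ax>1$, and $b=0$ otherwise. Then $\|b\|\le G$ and
\begin{equation}\label{eq:sub}
U(y)\ge U(x)+\ip b{y-x}-\zeta\quad(y\in\R^m),\qquad\quad \ip b{x-y}\ge0\quad(y\in\cK).
\end{equation}
The sampler starts uniformly in $R^{-1}\ball_m$ and performs $\ell$ rounds of the following algorithm.

\begin{algorithm}[H]
\caption{One round of the billiard, started at $x$}\label{alg:bil}
\begin{algorithmic}[1]
\State Draw $v\sim\gamma$, and repeat lines 2 and 3 a total of $N$ times.
\State \textbf{Flight}: move from $x$ to $x+\delta v$ in time $\delta$. Let $b$ be as in \eqref{eq:sub} at the new point, and put $\beta=\delta\|b\|$ and $h=[\delta\ip bv-\beta^2/2]_+$.
\State \textbf{Collision}: with probability $1-e^{-h}$, reset the component of $v$ along $b/\|b\|$ to $\beta/2-Z$, where $Z>0$ has density proportional to $e^{-z^2/2}\sinh(\beta z/2)$.
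\State Let $(X_t,V_t)$ be the resulting path. Draw $t\in[0,T]$ with density $2(T-t)/T^2$ and return $X_t/(1+s)$.
\end{algorithmic}
\end{algorithm}

Suppose the law of the input $X_0$ is at most $e^{D'}\mathsf u$ with $D'\le D$. In the first round this holds with $D'=D/4$.

\underline{Step 1: near invariance.} Let $\lambda$ be the measure with density $e^{-U(x)}\gamma(v)/\vol\cK$. By \eqref{eq:sub},
\[
e^{-U(x-\delta v)}\gamma(v)\le e^{\zeta+\beta^2/2}e^{-U(x)}\gamma(v-\delta b).
\]
Line 3 keeps $v$ with probability $\min\{1,\gamma(v)/\gamma(v-\delta b)\}$ and otherwise redraws the component along $b$ from the residual law. It therefore maps $\gamma(\cdot-\delta b)$ to $\gamma$. So one step maps $\lambda$ to a measure bounded by $e^{2\zeta}\lambda$.

At grid times, the law of $(X_t,V_t)$ is thus at most $\exp(D'+e^{-\ell})\lambda$. Its relative entropy with respect to $\lambda$ is $\mathcal E(X_t,V_t)+\E U(X_t)$, which equals $k(X_0)$ at time $0$. Since $U\ge0$ and $\mathcal E$ is constant during flights, data processing gives
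\begin{equation}\label{eq:energy}
\mathcal E(X_t,V_t)\le k(X_0)+e^{-\ell}\qquad(0\le t\le T).
\end{equation}

\underline{Step 2: contraction.} Let $\phi(t)=\frac12\cW_2^2(X_t,\mathsf u)$. At a grid time $t$, couple $Y\sim\mathsf u$ optimally with $X_t$ and use the same $Y$ at nearby times. By \eqref{eq:sub},
\[
\phi'(t+)-\phi'(t-)\le\E\ip{V_{t+}-V_{t-}}{X_t-Y}\le0 .
\]
Likewise $\phi'(0+)\le0$, because $V_0$ is centered and independent of $X_0$. Lemma~\ref{lem:flight} and \eqref{eq:energy} now yield
\[
0\le\phi(T)\le\phi(0)+\int_0^T(T-t)\big[2k(X_0)+2e^{-\ell}-3k(X_t)\big]\D t .
\]
Let $\bar X$ be the position at the random time. By \eqref{eq:T2} and the concavity of entropy, $k(\bar X)\le\frac34k(X_0)+e^{-\ell}$.

Let $\bar p$ be the density of $\bar X$ with respect to $\D x/\vol\cK$. Step 1 gives $\bar p\le\exp(D'+e^{-\ell})\,\E e^{\delta G\|g\|}\,e^{-U}\le e^{D'+1/2-U}$. Outside $(1+s)\cK$ we have $U\ge16D$. Using $-y\log y\le\sqrt y$, both $\bar p$ and $-\bar p\log\bar p$ have integral at most $e^{-2D}$ there. We count the event $\bar X\notin(1+s)\cK$ as a failure. Conditioned on its complement, the output has law at most $e^{D'+1}\mathsf u$, and its KL divergence from $\mathsf u$ is at most $\frac34k(X_0)+Ce^{-\ell}$. After $\ell$ rounds, Pinsker's inequality gives total variation error at most $\varepsilon/2$.

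\underline{Step 3: number of collisions.} By Step 1 and a union bound, $\max_t\|V_t\|^2\le CD$ w.h.p. The quantity $\ip{V_t}{X_t-c_0}$ then stays within $\pm CTD$ and grows at rate at most $CD$ during flights. A collision that changes the velocity by a vector of length $\iota$ decreases it by at least $\iota\rho$; this is \eqref{eq:sub} with $y=c_0+\rho b/\|b\|$. So the lengths $\iota$ sum to at most $CTD/\rho$. Moreover $\iota\ge Z$, and $Z$ stochastically dominates a Rayleigh variable. Given the past, each collision thus has $\iota\ge1$ with probability at least $1/2$. Hence there are $\tO(n\sigma/\rho)$ collisions w.h.p.

\underline{Step 4: finding the next collision.} Let $h_j$ be the value of $h$ at the $j$th grid point of the current straight line. Applying \eqref{eq:sub} at two such points gives $h_i\le h_j+3\zeta$ for $i<j$.

From the current index $i$, bisection finds $j\ge i$ such that $(j-i)h_j\le1$, and either $j=N$ or $(j+1-i)h_{j+1}>1$. On $(i,j]$ the envelope $h_j+3\zeta$ has total mass at most $2$. Thinning against it simulates these steps exactly with $\tO(1)$ queries w.h.p. We then perform step $j+1$ directly. This completes a block of length $l=j+1-i$.

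All later values of $h$ on the line are at least $1/l-3\zeta\ge1/(2l)$. So the next block either is shorter than $l/2$, or contains a collision with probability at least $1-e^{-1/4}$. The first case cannot occur more than $\log_2N$ times in a row. The next collision is therefore found within $C\ell^2$ blocks w.h.p. Together with Step 3, this proves the theorem. \QEDA

\section{Constrained Sampling}\label{sec:con}

We work under the conditions of \cite{DL}, with the warm start removed:
\begin{itemize}
\item[(A1)] $K\subset\R^d$ is closed and convex, and $R_{\rm in}\ball_d\subseteq K\subseteq R_{\rm out}\ball_d$ for known radii;
\item[(A2)] $f$ is convex and $L$-Lipschitz on $K$, for a known $L$;
\item[(A3)] we have a separation oracle for $K$, and evaluation and subgradient oracles for $f$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume (A1)-(A3) and let $0<\varepsilon\le1/2$. A randomized algorithm returns a point of $K$ whose law $\hat\nu$ satisfies $\|\hat\nu-\nu\|_{\rm TV}\le\varepsilon$ and $\KL(\hat\nu\|\nu)\le\varepsilon$, with the following cost on every run.
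\begin{itemize}
\item[(a)] \textbf{(first-order complexity)} The number of oracle calls is at most
\[
Cd^{7/4}\log^C\big(d+LR_{\rm out}+R_{\rm out}/R_{\rm in}+1/\varepsilon\big).
\]
\item[(b)] \textbf{(zeroth-order complexity)} With only a membership oracle for $K$ and an evaluation oracle for $f$, the same bound holds with $d^{11/4}$ in place of $d^{7/4}$.
\end{itemize}
\end{theorem}

Most of the work lies in the uniform case, from which Theorem~\ref{thm:main} is deduced in Subsection~\ref{sec:lift}.

\begin{theorem}\label{thm:unif}
Let $n\ge2$ and let $K$ be a convex body with $\ball_n\subseteq K\subseteq R\ball_n$. The uniform law $\pi$ on $K$ can be sampled within total variation distance $\varepsilon$ with $\tO(n^{7/4})$ gauge queries.
\end{theorem}

Throughout this section, $r=\lceil n^{3/4}\rceil$, $\eta=1/r$ and $\tau=n^{3/8}$.

\subsection{Preconditioning by Gaussian probes}

The first stage uses no samples from $K$.

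\begin{proposition}\label{prop:probe}
With $\tO(n^{7/4})$ gauge queries, Algorithm~\ref{alg:probe} returns an invertible $W$ such that, w.h.p., the body $K'=WK$ has the following properties with $\rho=1/2$ and $\Gamma=C\ell^5n^{9/8}$:
\begin{itemize}
\item[(P1)] $K'$ contains a ball of radius $\rho$;
\item[(P2)] $\diam K'\le\Gamma$;
\item[(P3)] every Gaussian moment $T$ of $K'-K'$ has $s_i(T)\le\Gamma/i$ for all $i\ge r$.
\end{itemize}
\end{proposition}

Besides $W$, the algorithm keeps a log-concave function $\varphi$, which determines where to center the probes. It also keeps a matrix $B$, which absorbs unusually long normals.

\begin{algorithm}[H]
\caption{Gaussian probes}\label{alg:probe}
\begin{algorithmic}[1]
\State Set $W=I/R$, $B=I/R^2$ and $\varphi=\mathbf 1_{R\ball_n}$.
\State Let $c$ and $A$ be the barycenter and covariance of $\varphi$. Draw a fresh $g$, put $v=W^{-1}g$, and let $a$ be the answer to a gauge query at $c+v$ with precision $1/2$.
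\State If $\ip a{c+v}\le1$, record a success. Return $W$ after $10\ell$ consecutive successes, and otherwise go to line 2.
\State \textbf{Cut}: if $\ip av\le\|a\|_A/10$, multiply $\varphi$ by the indicator of $\{x:\ip a{x-c}\le\ip av\}$ and go to line 2.
\State Replace $a$ by $a/\ip av$.
\State \textbf{Update}: if $\|a\|_{B^{-1}}>1$, set $\omega=1$ and $B\leftarrow B+aa^\top$. Otherwise set $\omega=\eta$ and $W\leftarrow W+\eta\,ga^\top$.
\State Multiply $\varphi$ by $\exp(-\omega\ip a{x-c}/20)$ and go to line 2.
\end{algorithmic}
\end{algorithm}

A subscript $t$ refers to the $t$th probe. Let $\mathcal I_B$ and $\mathcal I_W$ be the sets of probes that update $B$ and $W$.

\begin{lemma}\label{lem:book}
Let $\Xi=Cn\ell$. W.h.p., Algorithm~\ref{alg:probe} stops after at most $N_0=Cnr\ell^2$ probes, and:
\begin{itemize}
\item[(a)] $\sum_{t\in\mathcal I_B\cup\mathcal I_W}\omega_t\slk(a_t,u)\le\Xi$ for all $u\in K$;
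\item[(b)] the final $B$ satisfies $\|a_t\|_{B^{-1}}\le1$ for all $t\in\mathcal I_B\cup\mathcal I_W$, and $\|u\|_B\le3\Xi$ for all $u\in K$;
\item[(c)] every Gaussian moment $T$ of $K-K$ satisfies $\sum_is_i(B^{1/2}T)\le C\ell\,\Xi$.
\end{itemize}
\end{lemma}

\begin{proof}
\underline{Part a:} Consider any time during the first $N_0$ probes. Let $\Omega=\sum\omega_t$, and let $N_{\rm cut}$ be the number of cuts so far. When a probe fails, $\ip a{u-c}<\ip av$ for all $u\in K$. So a cut retains $K$, and it removes a fraction at least $1/e-1/10>1/4$ of the mass of $\varphi$. At an update, $\|a\|_A<10$. The tail bound for log-concave variables and Jensen's inequality show that the mass grows by a factor at most $C^{\omega}$. Therefore
\[
\textstyle\int\varphi\le R^n\vol(\ball_n)\,C^\Omega\,(3/4)^{N_{\rm cut}} .
\]
Fix $u\in K$. For $x\in(u+K)/2$ we have $1-\ip{a_t}{x-c_t}\ge\slk(a_t,x)\ge\slk(a_t,u)/2$. Integrating over this set,
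\[
\textstyle\int\varphi\ge2^{-n}\vol(\ball_n)\exp\big(\frac1{40}\sum\omega_t\slk(a_t,u)-\frac\Omega{20}\big).
\]
It follows that
\begin{equation}\label{eq:regret}
N_{\rm cut}+\sum\omega_t\slk(a_t,u)\le C(n\ell+\Omega).
\end{equation}
Since $\|a_t\|\le\slk(a_t,0)$, the right-hand side also bounds $\sum\omega_t\|a_t\|$. W.h.p.\ all $\|g_t\|\le e^\ell$, so $B$ and $W$ have norm at most $e^{C\ell}(1+\Omega)^2$. An update of $B$ at least doubles $\det B$. An update of $W$ multiplies $\det W$ by $1+\eta\ip a{W^{-1}g}=1+\eta$. Hence $\Omega\le Cn(\ell+\log(1+\Omega))$, which gives $\Omega\le Cn\ell$. With \eqref{eq:regret} this proves (a). It also shows that at most $Cnr\ell$ probes fail, which bounds the total number of probes.

\underline{Part b:} The first claim holds because $B$ only increases. By (a) and \eqref{eq:slack} with $u'=0$,
\begin{equation}\label{eq:l1}
\sum\omega_t|\ip{a_t}u|\le2\Xi\qquad(u\in K).
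\end{equation}
Thus $\|u\|_B^2\le1+4\Xi^2$.

\underline{Part c:} By trace duality, $\sum_is_i(B^{1/2}T)\le2\,\E\max_{u\in K}\ip{Bu}{B^{-1/2}g}$. Expanding $B$ and using \eqref{eq:l1}, the maximum is at most $\|g\|+2\Xi\max_{t\in\mathcal I_B}|\ip{a_t}{B^{-1/2}g}|$. By (b), the last Gaussians have variance at most $1$.
\end{proof}

The next lemma bounds $W$ on all inscribed matrices simultaneously. Uniformity matters because the matrix to which we apply it depends on $W$.

\begin{lemma}\label{lem:net}
W.h.p., every $j\le n$ and every matrix $\Theta$ of rank at most $j$ inscribed in $K$ satisfy
\[
\tr(W\Theta)\le C\ell\,\Xi+C\eta\sqrt{nj\ell}\,\Big(\sum_{t\in\mathcal I_W}\|\Theta^\top a_t\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Draw $g_1,\dots,g_{N_0}$ in advance. Fix an inscribed $\Theta$ with center $c$, and put
\[
S=\{z:c+\Theta z\in K\},\qquad e_t=[\dist(g_t,S)-\ell]_+ .
\]
Gaussian concentration gives $\Pr(e_t>x)\le e^{-(\ell+x)^2/2}$, so $\E e^{e_t^2/4}\le1+e^{-\ell^2/2}$. By independence, $\Pr(\sum_te_t^2>x)\le2e^{-x/4}$.

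Inscribed matrices have norm at most $2R$. Those of rank at most $j$ therefore contain an $e^{-C\ell}$-net of size $e^{Cnj\ell}$. W.h.p., $\sum_te_t^2\le Cnj\ell$ for every $j$ and every member of the net. For such a member and any $a$,
\[
\ip a{\Theta g_t}\le\slk(a,c)+(\ell+e_t)\|\Theta^\top a\|\le(1+\ell)\slk(a,c)+e_t\|\Theta^\top a\| .
\]
Now $\tr(W\Theta)=\tr\Theta/R+\eta\sum_{t\in\mathcal I_W}\ip{a_t}{\Theta g_t}$. Lemma~\ref{lem:book}(a) and the Cauchy-Schwarz inequality prove the claim on the net. Both sides are $e^{C\ell}$-Lipschitz in $\Theta$, so a fine enough net gives it for all $\Theta$.
\end{proof}

If $K$ is symmetric, Theorem~\ref{thm:pisier} turns a Gaussian moment of $K-K$ into an inscribed matrix at logarithmic cost. In general we lose a factor $\sqrt{n/j}$, provided we allow a perturbation of Frobenius norm $\sqrt j/2$.

\begin{lemma}\label{lem:hadamard}
Let $T$ be a Gaussian moment of $K-K$.
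\begin{itemize}
\item[(a)] There is $c_0\in K$ such that $\|T^\top a\|\le C\ell\slk(a,c_0)$ for all $a$.
\item[(b)] Let $Q$ be a contraction and $j\le n$. There is a contraction $J$ with $\|I-J\|_F\le\sqrt j/2$ such that $TQJ/\kappa$ is inscribed in $K$, where $\kappa=C\ell^{5/2}\sqrt{n/j}$.
\end{itemize}
\end{lemma}

\begin{proof}
\underline{Part a:} Write $T=\E[(p-p')g^\top]$ with $p,p'\in K$, and let $\bar c=\E(p+p')/2$. Take a unit vector $\theta$ and split according to whether $|\ip\theta g|\le\ell$. By \eqref{eq:slack},
\[
\ip a{T\theta}\le2\ell\slk(a,\bar c)+2R\|a\|e^{-\ell^2/2}\le2\ell\slk(a,\bar c)+\slk(a,0).
\]
So $c_0=\bar c/2$ works.

\underline{Part b:} Since $Q$ is a contraction, $\E\|TQg\|_{K-K}\le\E\|Tg\|_{K-K}$. By Theorem~\ref{thm:pisier}, the matrix $T_0=TQ/(C\ell)$ has $\E\|T_0g\|_{K-K}\le1/2$. Let $m$ be a power of two in $[8n\ell/j,16n\ell/j]$. Take independent Gaussians $g_1,\dots,g_m$, and write
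\[
T_0g_i=\lambda_i(p_i-p_i'),\qquad\lambda_i=\|T_0g_i\|_{K-K},\qquad p_i,p_i'\in K .
\]
With probability at least $1/2$ we have $\sum\lambda_i\le m$. On this event put $c=\frac1{2m}\sum\lambda_i(p_i+p_i')$. For every choice of signs, $c+\frac1{2m}\sum\pm T_0g_i$ is a convex combination of $0$ and points of $K$, and so lies in $K$.

Let $(\epsilon_{ki})$ be an $m\times m$ Hadamard matrix. The vectors $\xi_k=m^{-1/2}\sum_i\epsilon_{ki}g_i$ are again independent standard Gaussians. On the event above, $c\pm T_0\xi_k/(2\sqrt m)\in K$ for all $k$.

Fix a $\frac12$-net of $K/2$ with at most $(3R)^n$ points. For a net point $c'$, put
\[
S_{c'}=(K-c')\cap(c'-K),\qquad A_{c'}=\{z:T_0z/(4\sqrt m)\in S_{c'}\}.
\]
If $\|c'-c/2\|\le1/2$, then all $\xi_k$ lie in $A_{c'}$, because $K/2+\ball_n/2\subseteq K$. A union bound gives $\frac12\le(3R)^n\max_{c'}\gamma(A_{c'})^m$. So some $A=A_{c'}$ has $\log(1/\gamma(A))\le n\ell/m\le j/8$.

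Let $J=\E[\proj_A(g)g^\top]=\E\nabla\proj_A(g)$, which is a contraction. Bessel's and Talagrand's inequalities give
\[
\|I-J\|_F^2\le\E\dist^2(g,A)\le2\log(1/\gamma(A))\le j/4 .
\]
Finally, $T_0J/(4\sqrt m)$ is a Gaussian moment of the symmetric body $S_{c'}\subseteq K-c'$. By Theorem~\ref{thm:pisier} and Markov's inequality, it is inscribed in $K$ after division by $C\ell$.
\end{proof}

\textbf{Proof of Proposition~\ref{prop:probe}:} A successful probe lies in $2K$. So $\Pr(c+W^{-1}g\in2K)\ge0.9$ at termination w.h.p., and (P1) follows.

For (P2), let $u\in K$ and let $\theta$ be a unit vector. The matrix $u\theta^\top/4$ is inscribed, with center $u/2$. By \eqref{eq:l1} and Lemma~\ref{lem:book}(b), $\sum_{t\in\mathcal I_W}\ip{a_t}u^2\le6\Xi^2/\eta$. Lemma~\ref{lem:net} then gives $\ip\theta{Wu}\le C\ell\,\Xi+C\Xi\sqrt{\eta n\ell}\le\Gamma/2$.

For (P3), every Gaussian moment of $K'-K'$ has the form $WT$, with $T$ a Gaussian moment of $K-K$. Let $i\ge r$, $j=\lfloor i/2\rfloor$ and $s=s_i(WT)$, and assume $s>0$. On a subspace of dimension $2j$ we have $\|WT\theta\|\ge s\|\theta\|$. By Lemma~\ref{lem:book}(c), on a subspace of codimension $j$ we have $\|B^{1/2}T\theta\|\le C\ell\,\Xi\|\theta\|/j$. Choose a $j$-dimensional subspace $E$ of their intersection. Let $\Pi$ be the orthogonal projection onto $WT(E)$, and put $Q=s\,(WT|_E)^{-1}\Pi$. Then $Q$ is a contraction with range $E$, and $WTQ=s\Pi$.

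Let $\Theta=TQJ/\kappa$ be the inscribed matrix of Lemma~\ref{lem:hadamard}(b). It has rank at most $j$, and
\[
\kappa\tr(W\Theta)=s\tr(\Pi J)\ge s\big(j-\sqrt j\,\|I-J\|_F\big)\ge sj/2 .
\]
Lemmas~\ref{lem:hadamard}(a) and~\ref{lem:book}(b) give $\kappa\|\Theta^\top a_t\|\le C\ell\min\{\slk(a_t,c_0),\Xi/j\}$. By Lemma~\ref{lem:book}(a),
\[
\kappa^2\sum_{t\in\mathcal I_W}\|\Theta^\top a_t\|^2\le\frac{C\ell^2\,\Xi^2}{\eta j}.
\]
Lemma~\ref{lem:net} now yields
\[
sj\le C\kappa\ell\,\Xi+C\ell^{3/2}\,\Xi\sqrt{\eta n}\le C\ell^5n\sqrt{n/r},
\]
which is (P3). \QEDA

\subsection{Preconditioning by projections}

In this subsection $K$ itself satisfies (P1)-(P3) and contains the origin. Properties (P2) and (P3) are preserved when a contraction is applied to $K$. Put
\[
S=2(K-K),\qquad F(y)=\tfrac12\E\dist^2(y+\tau g,S),\qquad J(y)=\tau^{-1}\E[\proj_S(y+\tau g)\,g^\top].
\]
The function $F$ is smooth. Gaussian integration by parts gives $\nabla^2F=I-J$ and $0\preceq J\preceq I$. Set
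\[
P=\tau^2r+2\ell\,\Gamma\tau=\tO(n^{3/2}).
\]

\begin{lemma}\label{lem:press}
For $y\in K$ and $u\in K-K$, we have $|\ip{\nabla F(y)}u|+\E\|\proj_S(y+\tau g)-y\|^2\le P$.
\end{lemma}

\begin{proof}
Let $p=\proj_S(y+\tau g)$ and $\lambda=y+\tau g-p$, so that $\nabla F(y)=\E\lambda$. Since $y\pm u\in S$,
\[
|\ip\lambda u|\le\ip\lambda{p-y}=\tau\ip g{p-y}-\|p-y\|^2 .
\]
The first term on the right has mean $\tau^2\tr J(y)$. The matrix $\tau J(y)/2$ is a Gaussian moment of $K-K$, so (P3) gives $\tr J(y)\le r+2\ell\,\Gamma/\tau$.
\end{proof}

Let $\mu$ be a log-concave measure on $K$ with $\KL(\pi\|\mu)\le k$, where $k\in[1,e^\ell]$ is an integer. Let $m$ and $\sC$ be its mean and covariance. For a large universal constant $C_1$, define
\begin{equation}\label{eq:M}
M=\E_\pi(X-m)(X-m)^\top,\qquad\quad\sM=M+C_1k\,\sC .
\end{equation}
Put $\delta=10^{-4}$. Let $\Pi$ be the spectral projection of $\E_\mu[J^2]$ onto the eigenvalues at most $\delta$; these are the directions in which the projections barely respond to the noise. The next lemma says that they carry little of the spread of $\pi$, although $J$ is evaluated only at samples of $\mu$. The linear dependence on $k$ is what allows a cold start.

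\begin{lemma}\label{lem:key}
We have $\tr(\Pi\sM)\le\frac14\tr\sM+C\ell kP$.
\end{lemma}

\begin{proof}
\underline{Step 1: the covariance of $\mu$.} Let $X\sim\mu$. After an affine change of variables, Theorem~\ref{thm:stein} gives $\sS\succeq0$ with $\E\sS=\sC$ and $\E\|\sS\sC^{-1/2}\|_F^2\le161\tr\sC$. By Lemma~\ref{lem:press},
\[
\E\tr(\sS\nabla^2F)=\E\ip{X-m}{\nabla F(X)}\le P .
\]
Write $\tr(\Pi\sC)=\E\tr(\Pi\,\nabla^2F\,\sS)+\E\tr(\Pi J\sS)$. Since $(\nabla^2F)^2\preceq\nabla^2F$, the Cauchy-Schwarz inequality bounds the first term by $\sqrt{P\tr(\Pi\sC)}$. It bounds the second by
\[
\big(\E\|J\Pi\sC^{1/2}\|_F^2\big)^{1/2}\big(\E\|\sS\sC^{-1/2}\|_F^2\big)^{1/2}\le\sqrt{\delta\tr(\Pi\sC)}\,\sqrt{161\tr\sC}.
\]
Therefore
\begin{equation}\label{eq:step1}
\tr(\Pi\sC)\le2P+322\,\delta\tr\sC .
\end{equation}

\underline{Step 2: means of other measures.} Let $\mu'$ have mean $m'$ and $\KL(\mu'\|\mu)=\kappa<\infty$. Let $(X,X+\xi)$ be an optimal coupling of $\mu$ and $\mu'$. Put $X_t=X+t\xi$ and $t_0=\delta^2/(1+\kappa)$. Since $X_t\in K$ and $\xi\in K-K$, Lemma~\ref{lem:press} gives
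\[
\int_0^{t_0}\E\ip\xi{\nabla^2F(X_t)\xi}\D t=\E\ip{\nabla F(X_{t_0})-\nabla F(X)}\xi\le2P .
\]
Fix $t\le t_0$ with $\E\|\nabla^2F(X_t)\xi\|^2\le2P/t_0$. By displacement convexity, $\KL(X_t\|\mu)\le t\kappa\le\delta^2$. So $X_t$ is within total variation distance $\delta$ of $\mu$. For a unit vector $\theta$ in the range of $\Pi$, this gives $\E\|J(X_t)\theta\|^2\le2\delta$. Consequently
\[
\ip\theta{m'-m}=\E\ip\theta{\nabla^2F(X_t)\xi}+\E\ip{J(X_t)\theta}\xi\le\sqrt{2P/t_0}+\sqrt{2\delta}\,\cW_2(\mu,\mu').
\]
Bounding $\cW_2$ by the independent coupling, we obtain
\begin{equation}\label{eq:step2}
\|\Pi(m'-m)\|^2\le4\delta^{-2}P(1+\kappa)+4\delta\big(\E_{\mu'}\|X-m\|^2+\tr\sC\big).
\end{equation}

\underline{Step 3: a decomposition of $\pi$.} Put $Y=\sC^{-1/2}(X-m)$. Let $\Pi'$ project onto the top $\min\{k,n\}$ eigenvectors of $\E_\pi YY^\top$. Under $\mu$ the vector $Y$ is isotropic, so Paouris' inequality gives $\log\E_\mu e^{\|\Pi'Y\|/C}\le C\sqrt k$. The Donsker-Varadhan inequality then gives $\E_\pi\|\Pi'Y\|\le Ck$, and Borell's lemma gives $\E_\pi\|\Pi'Y\|^2\le Ck^2$. Every remaining eigenvalue of $\E_\pi YY^\top$ is therefore at most $Ck$.

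Now let $X\sim\pi$ and $Z=\Pi'(Y+g)$, with $g$ independent of $X$. Let $\pi_Z$ be the law of $X$ given $Z$, and let $m_Z$ be its mean. We have $\E\Cov(Y|Z)\preceq\E(Y-Z)(Y-Z)^\top\preceq C_1kI$ once $C_1$ is large enough. Hence
\[
\sM\preceq\E(m_Z-m)(m_Z-m)^\top+2C_1k\,\sC .
\]
The mutual information of $X$ and $Z$ is at most $\frac k2\log(1+Ck^2)$. So
\[
\E\,\KL(\pi_Z\|\mu)=\KL(\pi\|\mu)+I(X;Z)\le C\ell k .
\]
Apply \eqref{eq:step2} to $\mu'=\pi_Z$, average over $Z$, and add $2C_1k$ times \eqref{eq:step1}. The result is $\tr(\Pi\sM)\le648\,\delta\tr\sM+C\ell kP$.
\end{proof}

We now shrink the directions in which the projections do fluctuate.

\begin{algorithm}[H]
\caption{One shrinking step, given a sampler for $\mu$}\label{alg:shrink}
\begin{algorithmic}[1]
\State Draw $N_1=\lceil C\ell^3\rceil$ independent points $y\sim\mu$.
\State For each $y$, compute $N_2=\lceil C\ell^3(P/\tau^2+\ell)\rceil$ independent copies of $w=\proj_S(y+\tau g)-\proj_S(y+\tau g')$, where $g'$ is an independent copy of $g$.
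\State Let $\widehat A$ be the average of all the matrices $ww^\top/(2\tau^2)$, and put $\Sigma=I+16\widehat A/\delta$.
\State Replace $K$, $\pi$ and $\mu$ by their images under the contraction $\Sigma^{-1/2}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:shrink}
Algorithm~\ref{alg:shrink} uses $\tO(1)$ samples of $\mu$ and $\tO(n^{7/4})$ further gauge queries. W.h.p., the new matrix $\sM'$ in \eqref{eq:M} and the new radius $\rho'$ in (P1) satisfy
\[
\tr\sM'\le\tfrac34\tr\sM+C\ell kP,\qquad\quad 1/\rho'\le(1+C\ell^{-2})/\rho+C\ell .
\]
\end{lemma}

\begin{proof}
There are $\tO(n^{3/4})$ projections. By Lemma~\ref{lem:oracle}, each is computed to accuracy $e^{-C\ell}$ with $\tO(n)$ queries. This changes $\widehat A$ by less than $\ell^{-2}$ in norm.

\underline{Step 1: concentration.} Let $A(y)=\tau^{-2}\Cov(\proj_S(y+\tau g))$ and $\bar A=\E_\mu A$. Bessel's inequality and the Gaussian Poincar\'e inequality give $J(y)^2\preceq A(y)\preceq I$. By Lemma~\ref{lem:press} and Gaussian concentration, $\|w\|^2\le C(P+\tau^2\ell)$ w.h.p. Truncating at this level changes $A(y)$ by less than $\ell^{-2}$.

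We use the matrix Chernoff bound~\cite{Tropp} in the following form. If $Y_i$ are i.i.d.\ with $0\preceq Y_i\preceq bI$ and $b\ge1$, then w.h.p.\ the average of $Cb\ell^3$ terms $Y_i+\ell^{-2}I$ lies between one half and twice its mean. Apply this to the vectors $w$ for each $y$, and then to the matrices $A(y)$. We get
\begin{equation}\label{eq:chernoff}
\tfrac14\bar A-C\ell^{-2}I\preceq\widehat A\preceq4\bar A+C\ell^{-2}I .
\end{equation}

\underline{Step 2: the trace.} The lower bound in \eqref{eq:chernoff} and $\bar A\succeq\delta(I-\Pi)$ give $\Sigma\succeq\frac12I+4(I-\Pi)$. Thus $\Sigma^{-1}\preceq2\Pi+\frac14I$. Since $\tr\sM'=\tr(\Sigma^{-1}\sM)$, the first claim follows from Lemma~\ref{lem:key}.

\underline{Step 3: the inner ball.} Write $\proj_S(y+\tau g)=2(p-p')$ with $p,p'\in K$. Let $\bar c=\E(p+p')/2$, averaging over $g$ and $y\sim\mu$. By \eqref{eq:slack}, $\E|\ip aw|\le8\slk(a,\bar c)$. Given $y$, the variable $\ip aw$ is centered and $\sqrt2\,\tau\|a\|$-Lipschitz in $(g,g')$. Splitting at the level $\ell\tau\|a\|$ gives
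\[
\E\ip aw^2\le8\ell\tau\|a\|\slk(a,\bar c)+\ell^{-2}\tau^2\|a\|^2 .
\]
Let $c_0$ be the center of the old ball, so that $\|a\|\le\slk(a,c_0)/\rho$. The upper bound in \eqref{eq:chernoff} yields
\[
\|a\|_\Sigma\le\alpha\slk(a,c_0)+\alpha'\slk(a,\bar c),\qquad\alpha=(1+C\ell^{-2})/\rho,\quad\alpha'=C\ell .
\]
The right-hand side equals $(\alpha+\alpha')\slk(a,c')$ for a convex combination $c'$ of $c_0$ and $\bar c$. So $K$ contains $c'+(\alpha+\alpha')^{-1}\Sigma^{1/2}\ball_n$, which is the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}

Put $\sigma^2=\max\{\ell^6P,4\Gamma^2/n\}$, so that $\sigma=\tO(n^{3/4})$.

\begin{algorithm}[H]
\caption{Uniform sampling from $K$}\label{alg:unif}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:probe}, replace $K$ by $WK$, and set $c=0$.
\State \textbf{Phase} (repeat $\ell$ times): let $\mu=\mu_c$ as in \eqref{eq:mu}. Run Algorithm~\ref{alg:shrink} $\ell$ times, and then replace $c$ by a fresh sample of $\mu$.
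\State \textbf{Rejection}: draw $x\sim\mu_c$ and accept it with probability $e^{q_c(x)-1}\mathbf 1\{q_c(x)\le1\}$. Return the first accepted point in the original coordinates.
\end{algorithmic}
\end{algorithm}

Within a phase, samples of $\mu$ are drawn by Theorem~\ref{thm:bil} in the coordinates in force at the start of that phase, and are then mapped forward. We draw them with error $e^{-\ell}$, so by coupling we may treat them as exact.

\underline{Step 1: cost of a sample.} Properties (P2) and (P3) persist, so $\diam K\le\sigma\sqrt n/2$ throughout. There are $\ell^2$ shrinking steps, so Lemma~\ref{lem:shrink} keeps $1/\rho\le C\ell^3$. The inclusion $K-K\subseteq2RK$ is invariant under linear maps. It gives $(\rho/R)\ball_n\subseteq K\subseteq\Gamma\ball_n$ in all coordinates used. Theorem~\ref{thm:bil} therefore applies, and each sample costs $\tO(n\sigma)=\tO(n^{7/4})$ queries.

\underline{Step 2: progress in a phase.} At the start of a phase, let $\Delta=\E_\pi\|X-c\|^2/\sigma^2\le n$. Then
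\[
\KL(\pi\|\mu_c)=\E_\pi q_c+\log\E_\pi e^{-q_c}\le\Delta .
\]
This divergence is invariant under linear maps, so $k=\lceil1+\Delta\rceil$ is valid for the whole phase. Initially $\tr\sM\le Ck\Gamma^2$. After $\ell$ shrinking steps, Lemma~\ref{lem:shrink} gives $\tr\sM\le C\ell kP$. Hence $\tr M\le C\ell kP$ and $\tr\sC\le C\ell P$. By Borell's lemma, the new center satisfies $\|c-m\|^2\le C\ell^3P$ w.h.p. The next phase thus starts with
\[
\Delta'\le\frac{2\tr M+2\|c-m\|^2}{\sigma^2}\le C\ell^{-3}(1+\Delta).
\]
After $\ell$ phases, $\Delta\le C\ell^{-3}$.

\underline{Step 3: rejection.} Borell's lemma now gives $\pi(q_c>1)\le\pi(\|x-c\|>\sigma)\le e^{-\ell}$. An accepted point has law $\pi$ conditioned on $\{q_c\le1\}$. Each trial is accepted with probability at least $1/(2e)$, so $C\ell$ trials suffice w.h.p.

In total we run Algorithm~\ref{alg:probe} once, and use $\tO(1)$ samples and $\tO(1)$ shrinking steps. The failure probabilities sum to at most $\varepsilon$ when $C_0$ is large. \QEDA

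\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:lift}

Rescale so that $R_{\rm in}=1$, and write $R=R_{\rm out}$. The product $LR_{\rm out}$ is unchanged. For $t>\min_Kf$, define the convex body
\[
Q_t=\{(x,z)\in K\times\R^d:f(x)+\|z\|\le t\}.
\]
Condition (A3) gives a separation oracle for $Q_t$, and the oracles in part (b) give a membership oracle. Starting from $x_0=0$, repeat two steps:
\[
t_i=f(x_i)+E_i\ \text{ with }E_i\sim\mathrm{Gamma}(d+1,1),\qquad\quad(x_{i+1},z_{i+1})\sim\mathrm{Unif}(Q_{t_i}).
\]
This is the Gibbs sampler for the density proportional to $e^{-t}[t-f(x)]_+^d\mathbf 1_K(x)$, whose $x$-marginal is $\nu$. Let $\epsilon$ be a small accuracy parameter, fixed at the end.

\underline{Step 1: mixing.} Put $v(t)=\int_K[t-f]_+^{d+1}$. By the Brunn-Minkowski inequality, $v^{1/(2d+1)}$ is concave on its support. Hence $(v/v')'\ge1/(2d+1)$. Since $\E[f(x)|t]=t-(d+1)v(t)/v'(t)$, this conditional mean has slope at most $1/2$.

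The laws of $f(x)$ given $t$ have monotone likelihood ratios, so they increase stochastically in $t$. Couple the chain monotonically with a stationary copy $(x_i^*)$, using the same $E_i$. Then $\E|f(x_i)-f(x_i^*)|\le2^{-i}LR$. The density of $E_i$ is unimodal and at most $1$, so this also bounds the total variation distance between $t_i$ and $t_i^*$. Thus $C\log(2+LR/\epsilon)$ steps bring the chain within distance $\epsilon$ of $\nu$.

\underline{Step 2: implementation.} Except with probability $2\epsilon$, we have $\epsilon\le E_i\le(d+1)/\epsilon$. Put $\alpha=\min\{1/2,E_i/(8LR)\}$. Then $Q_{t_i}$ contains the ball of radius $\min\{\alpha,E_i/4\}$ centered at $((1-\alpha)x_i,0)$. Its diameter is at most $2(R+E_i+2LR)$. Theorem~\ref{thm:unif} with $n=2d$ and Lemma~\ref{lem:oracle} implement each step with error $\epsilon$ at the stated cost. If a step fails or returns a point outside $K$, we output $0$. We obtain a point $X\in K$ within total variation distance $\epsilon'=C\epsilon\log(2+LR/\epsilon)$ of $\nu$.

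\underline{Step 3: KL divergence.} Return $(1-s)X+s\xi$, where $\xi$ is uniform on $\ball_d$ and $s=\epsilon/(d+LR)$. This kernel maps $\nu$ to a law at most $(1-s)^{-d}e^{2sLR}\nu$, so $\|\hat\nu-\nu\|_{\rm TV}\le C\epsilon'$. Whatever the law of $X$, we also have $\hat\nu\le e^{b}\nu$ with $b=d\log(R/s)+2LR$. For $0\le y\le e^b$ we have $y\log y\le(1+b)[y-1]_+$. Hence $\KL(\hat\nu\|\nu)\le C(1+b)\epsilon'$. Taking $\epsilon=(\varepsilon/(2+d+LR+R))^C$ completes the proof. \QEDA

\section{Composite Sampling}\label{sec:comp}

For the target $\tilde\nu$ in \eqref{eq:targets} we assume:
\begin{itemize}
\item[(B1)] $f$ and $h$ are convex on $\R^d$, with known Lipschitz constants $L_f$ and $L_h$;
\item[(B2)] a number $R$ with $\E_{\tilde\nu}\|X\|\le R$ is known;
\item[(B3)] each of $f$ and $h$ has an evaluation oracle, and either a subgradient oracle or a proximal oracle with arbitrary step size.
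\end{itemize}

\begin{theorem}\label{thm:comp}
Assume (B1)-(B3) and let $0<\varepsilon\le1/2$. Then $\tilde\nu$ can be sampled within $\varepsilon$ in total variation and KL divergence with at most $Cd^{7/4}\log^C(d+(L_f+L_h)R+1/\varepsilon)$ oracle calls.
\end{theorem}

\begin{proof}
Let $K=(4R/\varepsilon)\ball_d$, and let $\nu$ be $\tilde\nu$ conditioned on $K$. Markov's inequality gives $\tilde\nu(K)\ge1-\varepsilon/4$. Every law $\hat\nu$ on $K$ satisfies $\KL(\hat\nu\|\tilde\nu)=\KL(\hat\nu\|\nu)-\log\tilde\nu(K)$. It therefore suffices to apply Theorem~\ref{thm:main} to $f+h$ on $K$ with accuracy $\varepsilon/2$.

That algorithm uses subgradients only to separate a point $(x,z)$ from $Q_t$ when $\kappa=f(x)+h(x)+\|z\|-t$ is positive. Suppose $h$ has a proximal oracle. Put $y=\prox_{\lambda h}(x)$ and $a=(x-y)/\lambda\in\partial h(y)$. Then $\|x-y\|\le\lambda L_h$, so
\[
h(x')\ge h(x)+\ip a{x'-x}-2\lambda L_h^2\qquad\text{for all }x' .
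\]
The same holds for $f$. If $2\lambda(L_f^2+L_h^2)<\kappa$, these affine minorants and a subgradient of the norm at $z$ separate $(x,z)$ strictly from $Q_t$.
\end{proof}

\section{Conclusions}\label{sec:end}

We have shown that constrained and composite log-concave targets can be sampled with $\tO(d^{7/4})$ oracle calls, from a cold start and in arbitrary position. Only polylogarithmically many samples are drawn along the way. The rest of the geometric information comes from feasibility tests and convex programs.

We do not know whether the exponent $7/4$ is optimal, or whether sampling can match the $\tO(d)$ cost of convex optimization. It also remains to extend the guarantee to higher R\'enyi divergences without a warm start.

\appendix
\section{Oracle Reductions}\label{app}

An \emph{$\epsilon$-weak separation oracle} for $K$ either asserts that $\dist(x,K)\le\epsilon$, or returns a unit vector $b$ with $\ip by\le\ip bx+\epsilon$ for all $y\in K$. Lee, Sidford and Vempala~\cite{LSV} prove two facts for a body lying between known balls. One weak separation call can be simulated by $\tO(n)$ membership calls. A linear function can be approximately optimized with $\tO(n)$ weak separation calls. The hidden factors are polylogarithmic in $n$, the ratio of the radii, the inverse accuracy and the inverse failure probability.

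\begin{lemma}\label{lem:oracle}
Let $R^{-1}\ball_n\subseteq K\subseteq R\ball_n$ and $\epsilon\ge e^{-C\ell}$. The following hold w.h.p.
\begin{itemize}
\item[(a)] A gauge query with precision $\epsilon$ needs $\tO(1)$ separation calls or $\tO(n)$ membership calls.
\item[(b)] If $\|z\|\le e^{C\ell}$, then $\tO(n)$ gauge queries give $\proj_{2(K-K)}(z)$ within distance $\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
\underline{Part a:} For $x=0$ return $0$. Otherwise, bisection along the ray through $x$ finds a positive multiple $x'$ of $x$ with $1+\epsilon/4\le\|x'\|_K\le1+\epsilon/2$. Then $\dist(x',K)>\epsilon':=\epsilon/(8R)$. An exact or $\epsilon'$-weak separation call at $x'$ returns a unit vector $b$. Put $a=b/(\ip b{x'}+\epsilon')$. The denominator is at least $\max_{y\in K}\ip by\ge1/R$. So $a\in K^\circ$ and $\ip a{x'}\ge1-\epsilon/8\ge(1-\epsilon)\|x'\|_K$.

In the membership case the answer is random, and we condition each call on its success. The answers are then independent, with laws that depend only on the query. This is all that the proofs above require.

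\underline{Part b:} Gauge queries give a weak separation oracle for $K$, and hence for a truncated epigraph of $\|2(x-x')-z\|^2$ over $K\times K$. Minimize the last coordinate to high accuracy, and scale the result slightly toward the origin to make it feasible. If its value is within $\epsilon^2$ of the optimum, then $2(x-x')$ is within $\epsilon$ of the projection, by strong convexity.
\end{proof}

\end{document}
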